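# On-Demand Entanglement Swapping with Finite Memory: A Stable and an Unstable Scan Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** An on-demand protocol can run a quantum switch by scanning the pairs of end nodes and swapping whenever a pending request can be served. Dai, Rinaldi and Towsley showed that, with unlimited memory and lifetime, the scan order does not affect stability. We show that this does not extend to large finite memories, even if the order never changes. We construct one switch, with heavily multiplexed links of unequal rates, perfect swaps, i.i.d. requests and load at most 0.9, whose backlog tends to infinity under a double-loop scan whenever the memory size or the lifetime is finite. We also prove that the same scan with its inner loop reversed stabilizes every switch with i.i.d. finite-variance requests and load below one, once memory and lifetime are large enough. Both results assume no limit on the number of swaps per slot.

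**Index Terms:** quantum switch, entanglement swapping, static priority, instability

## I. Introduction

A quantum switch generates Einstein-Podolsky-Rosen (EPR) pairs with its end nodes and swaps them to serve requests for end-to-end entanglement. Because pairs can be stored, capacity that is unused in one slot remains available later.

Dai, Rinaldi and Towsley [1] drew a strong conclusion from this. If storage is unlimited, every *on-demand* protocol stabilizes the interior of the capacity region, under a mild assumption on the requests. It is enough to scan the node pairs in any order and swap as much as possible for each. They simulated such a protocol with finite memory and left the analysis of that case open.

One might expect a large memory to behave almost like an unlimited one, especially when the order is fixed. The first node pair should clear its backlog, then the second, and so on. This leads to two questions. Is every fixed order stable at load below one once the memory is large enough? If not, is some fixed order always stable in this sense? Our contributions are as follows.

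- We answer the first question negatively (Theorem 2). On one switch with multiplexed links, perfect swaps, i.i.d. requests and load at most 0.9, the *descending* double loop is unstable whenever the memory size or the lifetime is finite. The switch, the traffic and the order do not depend on the memory.
- We answer the second question positively (Theorem 1). For i.i.d. requests of finite variance, the *ascending* double loop is stable at every load below one, once memory and lifetime exceed a threshold that depends on the switch.
- On sufficiently many copies of our example, a uniformly random fixed order is unstable with probability close to one (Corollary 1).

The example is an existence result. It has thousands of nodes, and its degree of multiplexing is very large and not explicit. We do not prove instability for single-channel links.

## II. Background

An entanglement swap is a Bell measurement on the switch's halves of two EPR pairs. It consumes both pairs and, if it succeeds, entangles the two end nodes. A multiplexed link makes several generation attempts per slot, so its output is binomial. This extension is mentioned in [1].

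Storage has a side effect on priorities. If the two ends of a request obtain pairs in different slots, the request depends on memory. Requests of lower priority can empty that memory and so slow the request down. Borrowing a term from real-time scheduling [2], we call this *priority inversion*. It is the source of feedback in our example.

## III. Related Work

The closest work is [1], whose model and stability notion we use. Max-Weight scheduling is throughput optimal when pairs last one slot [3], and it has been analyzed with decoherence on a three-node topology [4]. Valls et al. [5] approach the lossless capacity region as the memory grows, using admission control and a rule that may delay feasible swaps. Bhambay et al. [6] characterize the capacity for given buffers through a Markov decision process and show that Max-Weight can be suboptimal. Srikant [7] gives polynomial-time rules that attain a fraction of this capacity. Our question differs in two ways. First, our protocols never compare queue lengths or delay a feasible swap. Second, our counterexample holds for all finite memory sizes at once.

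Static priorities can destabilize subcritical queueing networks, as shown by Lu and Kumar [8] and Rybko and Stolyar [9]. From these works and from Bramson [10] we take the idea of a cycle that returns to a larger copy of its initial state. Their feedback comes from routing, whereas a request here is served once and leaves.

Priorities can also destabilize matching queues [11], [12]. There the diverging quantity corresponds to our stock of EPR pairs, and there are no request queues. On-demand rules correspond to the no-holdback rules of assemble-to-order systems [13]. Our stability proof uses the fluid method of [9], [14], with the memory size as the scale.

## IV. System Model

The end nodes are $1,\dots,K$. We call a set $a=\{v,v'\}$ of two end nodes a *flow*, and from now on reserve *pair* for an EPR pair between the switch and an end node.

*Entanglement Generation:* In slot $t$, node $v$ obtains $C_v(t)\sim\mathrm{Bin}(N_v,p_v)$ pairs, with mean $\mu_v=N_vp_v>0$.

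*Entanglement Request:* Flow $a$ receives $A_a(t)$ requests, with mean $\lambda_a$ and finite variance.

*Entanglement Swapping:* The switch makes $F_a(t)$ swaps for flow $a$, each succeeding with probability $q$. As in the protocol analysis of [1], the number of swaps per slot is not limited.

All these inputs are mutually independent and i.i.d. over time.

### A. System Dynamics

Let $U_a(t)$ be the backlog of flow $a$ and $E_v(t)$ the stock of node $v$ at the start of slot $t$. Both are initially zero. Each successful swap removes one request.

A pair generated in slot $t$ can be used until slot $t+T-1$. At the end of a slot, each node discards its expired pairs and then any pairs in excess of $B$. We call the latter event an *overflow*. The memory size $B$ and the lifetime $T$ may be infinite. Our results hold for any causal rule that selects which stored pairs to use or drop, including oldest-first and youngest-first.

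### B. Stability and Capacity Region

As in [1], the switch is *stable* if, for every flow $a$,
$$\lim_{V\to\infty}\limsup_{t\to\infty}\frac1t\sum_{t'<t}\mathbb P[U_a(t')>V]=0 .$$
The *load* is
$$\rho=\max_v\frac{1}{q\mu_v}\sum_{a\ni v}\lambda_a .$$
For $B=T=\infty$, the capacity region is given by $\rho\le1$ [1].

## V. Protocol Design

Fix an order $\prec$ on the flows. In each slot, the *scan protocol* sets, in this order,
$$F_a=\min\Big\{U_a+A_a,\ \min_{v\in a}\Big(E_v+C_v-\sum_{a'\ni v,\ a'\prec a}F_{a'}\Big)\Big\}.\tag{1}$$
This is the $O(K^2)$ implementation proposed in [1]. We compare two orders.

*Ascending Protocol:* For $v'=2,\dots,K$ and $v=1,\dots,v'-1$, serve $\{v,v'\}$.

*Descending Protocol:* For $v'=2,\dots,K$ and $v=v'-1,\dots,1$, serve $\{v,v'\}$.

If $B=T=\infty$, $q=1$ and $\rho<1$, the argument of [1] is short and covers multiplexed links. Each process $E_v-\sum_{a\ni v}U_a$ is a random walk with positive drift. A flow with a backlog has an end with no stock, and the walk of that end is negative. Hence, under any order, almost surely only finitely many requests ever wait.

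## VI. Stability Analysis

### A. Ascending Protocol

Suppose $\rho<1$. We prove stability in three steps.

**Step 1:** Choose a Lyapunov function.

Let $\varepsilon=\min_v(q\mu_v-\sum_{a\ni v}\lambda_a)>0$. Choose $\eta\in(0,1)$ with $\eta\sum_a\lambda_a\le\varepsilon/2$. The *star* $S_v$ consists of the flows $\{v,v'\}$ with $v'>v$. Define
$$\Phi(U)=\sum_v\eta^v\sum_{a\in S_v}U_a .$$

Put $D=\min\{B,T\}<\infty$ and $\bar N=\max_vN_v$. During $D$ slots, at most $2\bar ND$ pairs are available at any node. Truncating the initial backlogs at $3\bar ND$ therefore changes no decision in these slots.

Fix the link outcomes, the requests and each flow's sequence of swap outcomes. Let $\Xi_D$ be the largest possible increment of $\Phi$ over $D$ slots. The maximum is over all $(B,T)$ with minimum $D$, all storage choices, and all initial states in which some backlog is at least $3\bar ND$.

**Step 2:** Show that $\limsup_{D\to\infty}\Xi_D/D\le-\eta^K\varepsilon/2$ almost surely.

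Take an input that obeys the strong law of large numbers, and divide time and all quantities by $D$. Cumulative swaps and discards are monotone and bounded. By Helly's theorem, every sequence of truncated runs has a subsequence that converges pointwise on $[0,1]$.

Let $u_a$ and $\chi_v$ be the limiting backlog and stock, and let $\phi_a$ be the derivative of the limiting cumulative swaps. At almost every $t$, all limits are differentiable, $\dot u_a=\lambda_a-q\phi_a$, and any backlog or stock that vanishes has derivative zero. Fix such a $t$.

Let $S_v$ be the first star with positive backlog. It exists because the large initial backlog cannot be cleared. All flows in earlier stars have $q\phi_a=\lambda_a$. There are two cases.

*Case $\chi_v(t)=0$.* For a short scaled time after $t$, node $v$ cannot overflow, and only the $o(D)$ pairs already in stock can expire. Hence $\sum_{a\ni v}\phi_a=\mu_v$. Every flow at $v$ lies in $S_v$ or in an earlier star, so $\sum_{a\in S_v}\dot u_a\le-\varepsilon$.

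*Case $\chi_v(t)>0$.* Take $a=\{v,v'\}\in S_v$ with $u_a(t)>0$. The cumulative processes are monotone and their limits are continuous at $t$. Thus, for large $D$ and in every slot near $t$, flow $a$ is limited neither by its requests nor by node $v$. It takes everything that is left at $v'$. The flows that precede it at $v'$ lie in earlier stars, so $q\phi_a\ge\lambda_a+\varepsilon$. Again $\sum_{a\in S_v}\dot u_a\le-\varepsilon$.

Later stars grow at total rate at most $\sum_a\lambda_a$. Therefore
$$\tfrac{d}{dt}\Phi(u)\le-\eta^v\varepsilon+\eta^{v+1}\sum_a\lambda_a\le-\eta^K\varepsilon/2 .$$
The function $\Phi(u)$ is linear minus nondecreasing, so its increment is at most the integral of its derivative. This proves the claim.

**Step 3:** Conclude stability.

The variable $\Xi_D/D$ is at most the number of arrivals divided by $D$, which converges in $L^1$. By Fatou's lemma, $\mathbb E[\Xi_D]\le-1$ for all large $D$. For such $D$ the increment of $\Phi$ has bounded second moment, so there is a constant $c$ with
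$$\mathbb E\big[\Phi(U(t+D))^2-\Phi(U(t))^2\big]\le c-2\,\mathbb E[\Phi(U(t))].$$
Summing over multiples of $D$ bounds the average expected backlog at those slots. The other slots add at most $D\sum_a\lambda_a$. Markov's inequality now gives the following.

**Theorem 1.** *For every switch of Section IV with $\rho<1$ there is $D_0$ such that the ascending protocol is stable whenever $D_0\le\min\{B,T\}<\infty$.*

### B. Descending Protocol

We prove instability in six steps. Throughout, $q=1$.

**Step 1:** Construct the switch.

Let $\xi=13/12$ and $\sigma_l=1+\xi+\dots+\xi^l$. Then
$$\frac1{\sigma_1}+\frac1{\sigma_2}+\frac1{\sigma_3}=\frac{12}{25}+\frac{144}{469}+\frac{1728}{7825}>1.007,\qquad \sigma_1\sigma_3<10,\qquad\sigma_3<5.\tag{2}$$
Let $\gamma\in(1.1,1.2)$ be the absolute constant chosen in Step 4. For an integer $L$, put
$$\alpha_d=\frac{\gamma}{\gamma+\sigma_L},\qquad \alpha_h=3000\cdot\frac6{11}\cdot\frac{\sigma_L}{\xi^L}<21300 .$$
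Define $r_m=0$ for $m<0$, $r_0=1-\alpha_d$ and $c_{v_0}=1$. For $m\ge1$, define
$$r_m=\sum_{l=1}^3\frac{r_{m-l}}{\sigma_l},\qquad c_{v_m}=\sum_{l=1}^3\frac{r_{m-l}}{\sigma_{l-1}} .$$
The ratio $r_m/r_0$ does not depend on $L$, and it tends to infinity by (2). Fix $L$ with $\sigma_L\ge50$ and $r_L\ge50000$.

The nodes, numbered from left to right, have the following capacities.

| node $v$ | $z_1$ | $j$ | $i$ | $w$ | $z_2$ | $z_3$ | $v_0,\dots,v_L$ | $k$ |
|---|---|---|---|---|---|---|---|---|
| $c_v$ | 2000 | 2000 | 100 | 4 | 4 | 25000 | $c_{v_m}$ | $3100+\alpha_h$ |

The flows with requests are listed below. The descending protocol scans the rows from top to bottom.

| flow $a$ | ends | rate $\alpha_a$ |
|---|---|---|
| $\kappa$ | $z_1,j$ | 1500 |
| $e$ | $j,i$ | 50 |
| $s$ | $i,w$ | 2.55 |
| $y$ | $w,z_2$ | 1 |
| $d$ | $w,v_0$ | $\alpha_d$ |
| chain flows | $v_m,v_{m+l}$, for $1\le l\le3$ and $m+l\le L$ | $r_m(1/\sigma_{l-1}-1/\sigma_l)$ |
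| $h$ | $v_L,k$ | $\alpha_h$ |
| $b$ | $z_3,k$ | 100 |
| $f$ | $i,k$ | 37 |
| $g$ | $j,k$ | 245 |

Fix any $p\in(0,1]$ and a large integer $n$. Set $p_v=p$ and $N_v=\lceil nc_v/p\rceil$. Let $Z(t)$ be i.i.d. Bernoulli variables with mean $3/4$. Requests are Poisson with mean $n\alpha_a(t)$, where $\alpha_\kappa(t)=2000Z(t)$ and $\alpha_a(t)=\alpha_a$ for all other flows.

We check that $\rho\le0.9$.

- The total rates at $j$, $i$ and $w$ are $1795$, $89.55$ and at most $3.58$.
- Node $k$ has spare capacity $2718$ out of $c_k<24400$.
- The three nodes $z_1,z_2,z_3$ have load at most $3/4$.
- At $v_m$, the flows to lower nodes have total rate $c_{v_m}-r_m$, and those to higher nodes at most $r_m(1-1/\sigma_3)$. Since $\sigma_l\le\sigma_1\sigma_{l-1}$, we have $r_m\ge c_{v_m}/\sigma_1$. By (2), the spare capacity exceeds $c_{v_m}/10$.

The mechanism is as follows. Flow $\kappa$ takes the new pairs of $j$ in three slots out of four, so $e$ depends on memory. While $f$ and $g$ are being served from a backlog, they empty the memories of $i$ and $j$, and $e$ falls behind. A burst of $h$ stops $f$ and $g$. Then $e$ catches up and blocks $s$, which releases first $y$ and then $d$. The chain turns the burst of $d$ into the next, larger burst of $h$. At all times $b$ or $y$ has a large backlog, which keeps small disturbances from traveling around this loop.

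**Step 2:** Derive the fluid dynamics.

Until Step 6, assume $B\ge n^3$, $T\ge2n$ and $(B,T)\ne(\infty,\infty)$. Every stock is at most $\bar E=\min\{B,T\bar N\}$.

Cut time into *blocks* of $n$ slots. The *error* of a block is
$$\sum_{t}\Big(\sum_v|C_v(t)-nc_v|+\sum_a|A_a(t)-n\alpha_a(t)|\Big)+n\max_{J}\Big|\sum_{t\in J}\big(Z(t)-\tfrac34\big)\Big|,$$
where $t$ ranges over the block and $J$ over its subintervals. Block errors are i.i.d. with mean $O(n^{3/2})$.

For $X\ge\max\{\bar E,n^2\}$, a window of $\lceil14X\rceil$ slots starting at $t_0$ is *typical at scale $X$* if the blocks that meet it have total error at most $n^{3/4}X$, and $U_\kappa(t_0)\le2n^{3/4}X$.

Consider a sequence of typical windows with $n\to\infty$, in which $B$, $T$ and $X$ may vary. Put
$$u^n_a(t)=\frac{U_a(t_0+\lfloor Xt\rfloor)}{nX},\qquad \phi^n_a(t)=\frac{F_a(t_0+\lfloor Xt\rfloor)}n ,$$
and suppose that $u^n(0)$ is bounded. In any interval, a node uses at most what it generates plus $\bar E=o(nX)$. So, along a subsequence, $u_a^n$ and $\int_0^t\phi^n_a$ converge uniformly to Lipschitz functions $u_a$ and $\int_0^t\phi_a$. Almost everywhere,
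$$\dot u_a=\alpha_a-\phi_a,\qquad \phi_a\le R_a:=\min_{v\in a}\Big(c_v-\sum_{a'\ni v,\ a'\prec a}\phi_{a'}\Big).$$

Say that $a$ *follows the priority rule* if, almost everywhere, $\phi_a=R_a$ where $u_a>0$, and $\phi_a=\alpha_a\le R_a$ where $u_a=0$. Then $u_a$ is the reflection at zero of a path with slope $\alpha_a-R_a$. It is thus determined by its initial value and the rates of earlier flows.

**Lemma 1.** *The following hold almost everywhere on any open interval $I$.*

*(a) If $u_b>0$ on $I$, then $\phi_f=\phi_g=0$, $R_e=100$, and all flows from $e$ to $b$ follow the priority rule.*

*(b) If $u_y>0$ on $I$, then $\phi_d=0$, and the chain flows, $h$ and $b$ follow the priority rule.*

*(c) If $u_y,u_s,u_f,u_g>0$ and $\phi_h+\phi_b\le c_k-3000$ on $I$, then $(\phi_e,\phi_s,\phi_y,\phi_f,\phi_g)=(25,3,1,72,475)$.*

*Proof:* See Appendix A. ∎

Part (c) is the priority inversion. Flow $e$ is served at half its arrival rate, although the flows before it leave twice that rate.

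**Step 3:** Analyze the chain.

**Lemma 2.** *Suppose the chain flows are empty at time $t_1$ and follow the priority rule. Suppose $\phi_d=1$ on $(t_1,t_1+\theta)$, $\phi_d=\alpha_d$ on $(t_1+\theta,t_1+\sigma_3\theta)$, and $\phi_d\le\alpha_d$ afterwards. Then the chain flows use the whole capacity of $v_L$ on $(t_1+\sigma_{L-1}\theta,\,t_1+\sigma_L\theta)$ and leave at least $r_L$ of it at other times. They are empty from time $t_1+\sigma_L\theta$ on.*

*Proof:* See Appendix B. ∎

**Step 4:** Find a growing cycle.

We describe a fluid state by the vector $x=(\Delta,\tau_b,\tau_e,\tau_y)$ defined by the invertible linear relations
$$u_y=\tfrac32\tau_y,\quad u_e=50\big(\tau_e-\tfrac{\tau_y}2\big),\quad u_h+u_b=3000\big(\tau_b-\tfrac{\tau_y}2\big),\quad u_d=\alpha_d\big(\tfrac\Delta\gamma-\tfrac{\tau_y}2\big).\tag{3}$$
If the current time is labeled $\tau_y/2$, flows $y,e,b$ will empty at times $\tau_y,\tau_e,\tau_b$. The next burst of $h$ will start at $P=\tau_y+\Delta$. Appendix C shows that one cycle maps $x$ to $Mx$, where
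$$M=\begin{pmatrix}\gamma&\gamma/3&-4\gamma/3&\gamma\\ 6/11&0&0&0\\ 1/2&-1/2&0&1/2\\ 0&1/3&-1/3&0\end{pmatrix},\qquad \det(zI-M)=z\Big[z^3+\frac z6-\gamma\Big(z^2-\frac{16z}{33}+\frac6{11}\Big)\Big].$$

For $\gamma=1.1$, the bracket equals $(z-1)(z^2-z/10+3/5)$, and $(11,6,3,1)$ is a fixed vector. This vector satisfies
$$0<\tau_y,\qquad \tau_y<\tau_y+\Delta/10<\tau_e<\tau_b<\tau_y+\Delta/2,\tag{4}$$
$$2.55P>4(\tau_b-\tau_e)+3(P-\tau_b),\qquad 37P>72(P-\tau_b),\qquad 245P>475(P-\tau_b)+2.\tag{5}$$

At $z=1$ the bracket equals $7/6-35\gamma/33$, which is negative for $\gamma>1.1$. We can therefore fix $\gamma$ slightly above $1.1$ so that $M$ has a simple eigenvalue $G>1$, its other eigenvalues have modulus below one, and an eigenvector $x^*$ for $G$ satisfies (4), (5) and $P+G\tau_y<14$.

Let $\ell$ be the left eigenvector with $\ell(x^*)=1$. Choose a norm on $\ker\ell$ in which $M$ is nonexpanding. Let $\mathcal C$ be $x^*$ plus a small closed ball of $\ker\ell$, chosen so that (4) and (5) hold on $\mathcal C\cup M\mathcal C$ and $P+(Mx)_4<14$ on $\mathcal C$. Then $M/G$ maps $\mathcal C$ into its relative interior.

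A backlog vector $U$ is *primed at scale $X$* if $u=U/(nX)$ satisfies
$$x\in\mathcal C,\qquad u_b\ge25\tau_y,\qquad u_a\ge\alpha_a\tau_y/2\ \text{ for }a\in\{s,f,g\},\qquad u_a\le\delta\ \text{ for chain flows}.\tag{6}$$
The constant $\delta>0$ is fixed in Appendix C. Put $G'=(1+G)/2$.

**Lemma 3.** *For all large $n$ the following holds. If a window is typical at scale $X$ and starts primed at scale $X$, then it contains a later slot that is primed at some scale $X'\ge G'X$. Until that slot, $U_g\ge nX$.*

*Proof:* See Appendix C. ∎

**Step 5:** Show that the backlog diverges almost surely.

Put $H=15G'/(G'-1)$. Fix $n$ so large that Lemma 3 applies and the mean block error is less than $n^{7/4}/(2H)$. This choice does not depend on $B$ or $T$.

Fix $V$, and consider a slot that starts with total backlog at most $V$. Take a vector $u^*$ with $x=x^*$ that satisfies the inequalities in (6) strictly and vanishes on $\kappa$ and the chain flows. Let $X_0$ be large in terms of $V$, $n$ and $\bar E$.

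With a positive probability that does not depend on the past, the requests of this slot equal $\lceil2nX_0u^*\rceil$. Each backlog then differs from $2nX_0u_a^*$ by at most $V+\bar E+\bar N+1$. So the next slot is primed at a scale of at least $X_0$, and $U_\kappa\le V$.

Count slots and blocks from there. By the strong law, if $X_0$ is large, the following event has probability at least $1/2$: for every $X\ge X_0$, the blocks meeting the first $HX$ slots have total error at most $n^{3/4}X$.

In one slot $U_\kappa$ grows by at most $(A_\kappa-\min\{C_j,C_{z_1}\})^+$, which is at most that slot's contribution to the error. So, on this event, every window of scale $X\ge X_0$ within the first $HX$ slots is typical.

We can now apply Lemma 3 repeatedly. The scales grow by a factor of at least $G'$, so the window of scale $X$ does end within the first $HX$ slots. Hence $U_g\to\infty$.

Thus, whenever the total backlog is at most $V$, the conditional probability that it tends to infinity is bounded below by a positive constant. By Lévy's zero-one law, the total backlog is at most $V$ only finitely often, almost surely. Since $V$ is arbitrary, it tends to infinity.

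**Step 6:** Cover small memories and short lifetimes.

We append two separate groups of nodes.

For $B<n^3$, add nodes $z_4,i',z_5,j'$ in this order, each generating $\mathrm{Bin}(2N,1/2)$ pairs. In each slot, each of the flows $\{z_4,i'\}$ and $\{z_5,j'\}$ independently receives $\mathrm{Poisson}(N)$ requests with probability $1/2$, and none otherwise. Flow $\{i',j'\}$ receives $\mathrm{Poisson}(0.35N)$ requests and is scanned last. The load is $0.85$.

The pairs left at $i'$ for this last flow number at most $B+C_{i'}-\min\{A_{\{z_4,i'\}},C_{i'},C_{z_4}\}$, and similarly at $j'$. Its service is therefore bounded by an i.i.d. sequence of mean at most $N/4+n^3+O(\sqrt N)$. For a large fixed $N$, its backlog diverges.

For $T<2n$, add two single-channel nodes with success probability $p'=1/(8n)$. Join them by a Poisson flow of rate $p'/2$. Each swap needs two successes fewer than $T$ slots apart. The long-run service rate is at most $(2T-1)p'^2<p'/2$, so this backlog diverges.

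Together with Section V and Theorem 1, this proves our main result.

**Theorem 2.** *There is a switch with multiplexed links, $q=1$, i.i.d. Poisson or mixed Poisson requests, and load $\rho\le0.9$, with the following properties.*

1. *If $B$ or $T$ is finite, the total backlog under the descending protocol tends to infinity almost surely. In particular, the switch is unstable.*
2. *If $B=T=\infty$, then under the same protocol almost surely only finitely many requests wait.*
3. *The ascending protocol is stable whenever $\min\{B,T\}$ is large enough.*

**Corollary 1.** *Take $m$ disjoint copies of this switch and draw one fixed scan order uniformly at random. With probability tending to one as $m\to\infty$, that order is unstable for every $(B,T)\neq(\infty,\infty)$.*

*Proof:* The flows with requests in one copy appear in the order of the descending protocol with a fixed positive probability. These events are independent across copies. ∎

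## VII. Conclusion

The freedom to scan in any order in [1] depends on storage being unlimited. No finite memory or lifetime preserves it on all multiplexed switches, even for a fixed order at load 0.9. The simplicity of the protocol can nevertheless be kept, since for i.i.d. finite-variance requests the ascending order is stable at every load below one when storage is large enough.

Three questions remain open: whether such an example exists with single-channel links, how far its load can be reduced, and how large the threshold $D_0$ of Theorem 1 must be.

## Appendix A: Proof of Lemma 1

Work on a compact subinterval of $I$, and regard slot quantities as functions of scaled time. Write $\psi_n\gtrsim\psi'_n$ if $\int(\psi_n'-\psi_n)^+\to0$, and $\psi_n\approx\psi_n'$ if $\int|\psi_n-\psi'_n|\to0$. Since $|z|=z+2(-z)^+$,
$$\psi_n\gtrsim\psi'_n\ \text{ and }\ \limsup_n\int(\psi_n-\psi'_n)\le0\quad\Longrightarrow\quad\psi_n\approx\psi_n'.\tag{7}$$

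Typicality gives $C_v/n\approx c_v$ and $A_a/n\approx\alpha_a(t)$. It also shows that $Z$ averages to $3/4$ on every interval. Call a flow *regular* if $\phi_a^n\approx\phi_a$. We use three facts.

**Fact 1.** *We have $\phi^n_\kappa\approx2000Z$. Hence $\phi_\kappa=1500$ and $R_e=100$.*

Indeed, $F_\kappa\ge\min\{A_\kappa,C_j,C_{z_1}\}$. Over the whole window, the service of $\kappa$ exceeds its arrivals by at most $U_\kappa(t_0)=o(nX)$. Apply (7) on the whole window.

**Fact 2.** *Let $a\neq\kappa$, and let $nQ_n$ be the inner minimum in (1). If $Q_n\gtrsim R_a$, then $a$ is regular and follows the priority rule. The hypothesis holds if all flows that precede $a$ at its two ends are regular.*

Let $\psi$ equal $R_a$ where $u_a>0$ and $\alpha_a$ elsewhere. Almost everywhere on $\{u_a=0\}$ we have $\phi_a=\alpha_a$. Thus $\phi_a\le\psi\le R_a$.

Where $u_a>0$, we have $U_a/n\to\infty$. Elsewhere we use $A_a/n\approx\alpha_a$. Hence $(U_a+A_a)/n\gtrsim\psi$, and (1) gives $\phi_a^n\gtrsim\psi$. Since $\int\phi_a^n\to\int\phi_a\le\int\psi$, (7) gives $\phi^n_a\approx\psi$, and so $\psi=\phi_a$. The last assertion follows by dropping the stocks $E_v\ge0$ in (1).

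**Fact 3.** *Let $a=\{v,v'\}$ have $u_a>0$. Suppose the number of pairs left at $v'$ when $a$ is scanned, divided by $n$, is $\gtrsim c_v$. Then $\sum_{a'\ni v,\,a'\preceq a}\phi^n_{a'}\approx c_v$, and $\phi_{a'}^n\approx0$ for all later flows $a'$ at $v$.*

For large $n$, the backlog of $a$ exceeds the pairs available, so $a$ exhausts $v$ or $v'$ in each slot. The sum is therefore $\gtrsim c_v$. The total use of $v$ exceeds its generation by at most $o(nX)$. Both assertions follow from this and (7).

*Proof of (b).* Fact 3 for flow $y$ at node $w$ gives $\phi_d^n\approx0$. Apply Fact 2 in scan order to the chain flows, $h$ and $b$.

*Proof of (c).* By the proof of (b), $h$ and $b$ are regular. So the scaled number of pairs that they leave at $k$ is $\gtrsim3000$. Apply Fact 3 to $f$ at $i$. It gives $100\gtrsim\phi_f^n$, so Fact 3 also applies to $g$ at $j$. Together with Fact 3 for $y$ at $w$, we obtain
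$$\phi^n_e+\phi^n_s+\phi^n_f\approx100,\qquad \phi_e^n+\phi_g^n\approx2000(1-Z),\qquad\phi^n_s+\phi^n_y\approx4 .$$

On the slots with $Z=1$, these relations and (1) for $s$ give
$$(\phi^n_e,\phi^n_s,\phi^n_y,\phi^n_f,\phi^n_g)\approx(0,4,0,96,0).$$
Therefore $\phi_e\le25<\alpha_e$, and $u_e>0$ on the open interval $I$. On the slots with $Z=0$, (1) then gives $\phi^n_e\gtrsim100$, so the five rates are $\approx(100,0,4,0,1900)$. Averaging proves (c).

*Proof of (a).* Fact 3 for flow $b$ at node $k$ gives $\phi_f^n\approx\phi_g^n\approx0$. We claim that $E_j\ge n^2$ in all but a vanishing fraction of the slots. Since $(C_j-F_\kappa)/n\gtrsim0$, the claim gives $Q_n\gtrsim100$ for flow $e$. Fact 2 then applies to all flows from $e$ to $b$ in turn.

To prove the claim, put
$$W=\min\{U_e,E_i\},\qquad\zeta=C_j-F_\kappa-\max\{A_e,C_i\}.$$
In every slot,
$$W(t+1)\le W(t)+\max\{A_e(t),C_i(t)\}-F_e(t).\tag{8}$$
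Flow $e$ is scanned first at $i$. So if $W(t+1)>0$, then $e$ was limited by $j$, and $F_e\ge C_j-F_\kappa$. Consequently $W(t+1)\le(W(t)-\zeta(t))^+$.

For a block $\beta$, let $W_\beta$ be the value of $W$ at its start, and let
$$\omega_\beta=\max_J\Big|\sum_{t\in J}(\zeta(t)-400n)\Big|+\sum_{t\in\beta}F_g(t),$$
where $J$ ranges over subintervals of $\beta$. Fact 1 gives $\zeta/n\approx400-2000(Z-3/4)$. With typicality, this gives $\sum_\beta\omega_\beta=o(nX)$ over the blocks in our interval.

The recursion for $W$ yields $W_{\beta+1}\le(W_\beta-400n^2)^++\omega_\beta$. Summing,
$$\sum_\beta\min\{W_\beta,400n^2\}\le\bar E+o(nX)=o(nX).$$
Thus all but $o(X/n)$ blocks satisfy $W_\beta,\omega_\beta,\omega_{\beta+1}\le n^2$.

Take such a block and a slot $t$ in block $\beta+1$. Consider the period from the start of block $\beta$ to the start of slot $t$. By (8), the pairs generated at $j$ in this period exceed those used by at least
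$$\sum\zeta-W_\beta-\sum F_g\ge397n^2 .$$
None of these new pairs has expired, because $T\ge2n$. If $j$ did not overflow in the period, then $E_j(t)\ge397n^2$.

If $j$ did overflow, its stock was $B\ge n^3$ at that time. Since then at most $2nN_j$ pairs have been used, because use in the period is less than generation. At most $2nN_j$ have expired. Hence $E_j(t)\ge n^3-4nN_j\ge n^2$ for large $n$. This proves the claim. ∎

## Appendix B: Proof of Lemma 2

Let phase $m$ be the interval $(t_1+\sigma_{m-1}\theta,\,t_1+\sigma_m\theta)$, with $\sigma_{-1}=0$. Its length is $\xi^m\theta$. Give flow $\{v_m,v_{m+l}\}$ the following service rate:

- zero in phases $m,\dots,m+l-1$;
- $r_m/\sigma_{l-1}$ in phase $m+l$;
- its arrival rate at all other times.

The priority rule has a unique solution, so it suffices to check that these rates follow it.

While it is stopped, the flow accumulates
$$r_m\Big(\frac1{\sigma_{l-1}}-\frac1{\sigma_l}\Big)\xi^m\sigma_{l-1}\theta=\frac{r_m}{\sigma_l}\,\xi^{m+l}\theta .$$
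In phase $m+l$ its backlog falls at rate $r_m/\sigma_l$, so it empties exactly at the end of that phase.

Now fix phase $m$. At node $v_{m-l}$, the flows that precede $\{v_{m-l},v_m\}$ run at their arrival rates and leave exactly $r_{m-l}/\sigma_{l-1}$. For $v_0$ this uses $\phi_d=\alpha_d$ in phases 1 to 3. These amounts sum to $c_{v_m}$. So each flow from a lower chain node to $v_m$ runs at rate $R_a$, and both its ends are fully used. In phase 0, flow $d$ fully uses $v_0$.

A flow $\{v_{m'},v_{m''}\}$ with $m'\le m<m''$ is scanned after these flows and finds $v_{m'}$ fully used, so $R_a=0$. Every other chain flow is empty. The flows that precede it at its ends run at no more than their arrival rates, so $R_a>\alpha_a$. The same holds for all chain flows after phase $L$.

The rates therefore follow the priority rule. Outside phase $L$, the chain flows at $v_L$ run at no more than their arrival rates, and so leave at least $r_L$. ∎

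## Appendix C: Proof of Lemma 3

If the lemma fails, there is a sequence of counterexamples with $n\to\infty$. Truncate the initial backlogs of $s,f,g$ at $10^5nX$, which changes no decision in the window. Take a fluid limit as in Step 2. Its initial state satisfies (6). Label the initial time $\tau_y/2$, and put $\theta=\Delta/\sigma_L$ and $x'=Mx$. We show that the rates are as follows.

| interval | $\phi_e$ | $\phi_s$ | $\phi_y$ | $\phi_d$ | $\phi_f$ | $\phi_g$ |
|---|---|---|---|---|---|---|
| $(\tau_y/2,\ \tau_y)$ | 100 | 0 | 4 | 0 | 0 | 0 |
| $(\tau_y,\ \tau_y+\theta)$ | 100 | 0 | 1 | 1 | 0 | 0 |
| $(\tau_y+\theta,\ \tau_e)$ | 100 | 0 | 1 | $\alpha_d$ | 0 | 0 |
| $(\tau_e,\ \tau_b)$ | 50 | 4 | 0 | 0 | 0 | 0 |
| $(\tau_b,\ P)$ | 25 | 3 | 1 | 0 | 72 | 475 |
| $(P,\ P+\tau_y'/2)$ | 100 | 0 | 4 | 0 | 0 | 0 |

*Up to time $\tau_b$.* While $u_b>0$, Lemma 1(a) applies. With (3) and (4), the priority rule gives the first four rows. In particular, $u_d(\tau_y)=\alpha_d\Delta/\gamma$, and this backlog falls at rate $1-\alpha_d$ for exactly time $\theta$. Node $k$ is fully used by $h$ and $b$, so $u_h+u_b=3000(\tau_b-t)$.

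We check that $u_b$ stays positive until $\tau_b$. While $\phi_d=0$, a chain flow has positive spare capacity once all earlier chain flows are empty. By induction in scan order, all chain flows empty within time $c\delta$, where $c$ depends only on the rates and capacities of Step 1. Fix $\delta$ so that $c\delta<25\tau_y/c_k$ throughout $\mathcal C$. Then the chain empties before time $\tau_y$, and before $u_b$ can vanish.

By (2) and (4), we have $\tau_y+\sigma_3\theta<\tau_e$, so Lemma 2 applies with $t_1=\tau_y$. Also $\tau_b<\tau_y+\Delta/2\le\tau_y+\sigma_{L-1}\theta$. Thus, from the time the chain first empties until $\tau_b$, it leaves at least $r_L>c_k$ at $v_L$. If $u_h>0$ in this period, then $\phi_h=c_k$ and $u_b$ increases. If $u_h=0$, then $u_b=3000(\tau_b-t)$. So $u_b>0$ until $\tau_b$, when $u_h=u_b=0$.

*From $\tau_b$ to $P$.* We have $u_y(\tau_b)=\tau_b-\tau_e>0$. While $u_y>0$, Lemma 1(b) applies and the chain continues as in Lemma 2. Flow $b$ stays empty. Flow $h$ stays empty until phase $L$ and is stopped during that phase, which ends at $P$.

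Hence $\phi_h+\phi_b\le c_k-3000$, and Lemma 1(c) gives the fifth row as long as $u_y,u_s,u_f,u_g>0$. Under that row $u_y$ is constant. By (5) and (6), the other three backlogs remain positive up to and including time $P$, and $u_g>2$ throughout. At time $P$,
$$u_y=\tau_b-\tau_e=3\tau_y',\qquad u_e=25(P-\tau_b)=50\tau_e',\qquad u_h=\alpha_h\xi^L\theta=3000\tau_b' ,$$
and the chain is empty.

*After $P$.* Since $u_y>0$, Lemma 1(b) gives $\phi_h=c_k$ and $u_b=100(t-P)>0$. Lemma 1(a) then gives the last row. By (4) for $x'$, none of $y,e,h$ empties by time $P+\tau_y'/2$. At that time,
$$u_d=\alpha_d\big(P+\tau_y'/2-\tau_e\big)=\alpha_d\big(\Delta'/\gamma-\tau_y'/2\big).$$
So (3) holds with $x'=Mx$. Moreover, $u_b=50\tau_y'$, the chain is empty, and $u_a>\alpha_a\tau_y'/2$ for $a\in\{s,f,g\}$. The elapsed time is less than $14$.

Let $x_n$ be the vector (3) of the $n$th system at the corresponding slot, and put $X'=\ell(x_n)X$. Then $\ell(x_n)\to G$, and $x_n/\ell(x_n)$ tends to the relative interior point $Mx/G$ of $\mathcal C$. The other conditions in (6) hold strictly in the limit. So, for large $n$, this slot is primed at scale $X'\ge G'X$. Uniform convergence also gives $U_g\ge nX$ until then. This contradicts the choice of the sequence. ∎
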